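# Efficiency and Fairness of Routing with User Constraints from a Single Identity

Claude

*Autonomous unpublished manuscript*

Schulz and Stier-Moses [Networks 48 (2006), 223–234] proved that minimizing total travel time over paths that are nearly shortest at equilibrium yields a flow that is both efficient and close to fair. We derive the two guarantees from one identity for the difference between the costs of two flows. Applied to an equilibrium, the identity is the known proof of efficiency. Applied to a flow that differs from the optimum on two paths, it proves fairness without optimality conditions or marginal-cost equilibria. The latency functions need only be separable, continuous, and nondecreasing; when they are differentiable, our constants are the original ones. For affine latencies and free-flow normal lengths, the same identity gives the exact price of anarchy with respect to constrained system optima.

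**Keywords:** selfish routing; price of anarchy; unfairness; multicommodity flows; route guidance

## 1. INTRODUCTION

A route-guidance system can reduce congestion only if drivers accept its advice, and they will hardly do so when it sends them on long detours. Jahn et al. [10] therefore proposed to minimize the total travel time over a restricted set of paths. Every arc is given a fixed *normal length*, and a path may be recommended only if its normal length is within a factor $\varphi\ge 1$ of the shortest one between the same endpoints. The resulting flow $f^\varphi$ is called a *constrained system optimum*.

The main result of Schulz and Stier-Moses [13] is that this flow is efficient and close to fair when normal lengths are the travel times in a user equilibrium $f^{\mathrm{UE}}$. Let $C$ denote total travel time, $f^{\mathrm{SO}}$ a system optimum, and $\mathcal L$ the set of allowed latency functions, which are continuous and nondecreasing. With the constants $\alpha(\mathcal L)$ and $\gamma(\mathcal L)$ of Section 2.1, the result consists of two guarantees.

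- **Efficiency** ([13], (2.3), (3.3), and Lemma 3.8). We have $C(f^\varphi)\le C(f^{\mathrm{UE}})\le\alpha(\mathcal L)\,C(f^{\mathrm{SO}})$. If $\mathcal L$ contains the nonnegative constants, the worst-case ratio $C(f^{\mathrm{UE}})/C(f^\varphi)$ equals $\alpha(\mathcal L)$.
- **Fairness** ([13], Theorem 4.1). If the latency functions are differentiable, the travel times in $f^\varphi$ of two users with the same origin and destination differ by a factor of at most $\gamma(\mathcal L)$. This holds for arbitrary normal lengths.

The two guarantees have been proved with different tools. Efficiency rests on the bound on the price of anarchy due to Roughgarden [12], for which Correa et al. [6, 8] found a short proof. Fairness rests on the first-order optimality conditions of a nonlinear program, by which an optimal flow is an equilibrium for marginal-cost latencies. This is the approach of Roughgarden [11], of Correa et al. [7], of [13], and recently of Su et al. [14].

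In this article, we show that the first tool does the work of both. The constants $\alpha(\mathcal L)$ and $\gamma(\mathcal L)$ turn out to measure the same quantity, namely the time saved by the users who remain on an arc when others leave it. Each guarantee then follows by substituting one pair of flows into the same identity. Our efficiency argument is that of [6, 8], and we do not shorten it. The simplification concerns fairness. The published proof is brief once the optimality conditions are granted; ours dispenses with those conditions, their multipliers, and the marginal-cost latencies, and it does not need differentiability.

Comparing an optimum with a finite deviation has a precedent in atomic games. Christodoulou et al. [5] and Caragiannis and Fanelli [4] showed in this way that social optima of weighted congestion games with polynomial latencies of degree $p$ are $(p+1)$-approximate equilibria. Our fairness argument is a nonatomic counterpart for general latency functions.

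Section 2 sets up the model and the identity. Section 3.1 proves efficiency, and Section 4 proves fairness. Section 3.2, which the main result does not use, treats affine latencies with free-flow normal lengths and replaces the upper and lower bounds of [13] by an equality. No proof relies on a cited result.

## 2. PRELIMINARIES

An instance consists of a finite directed multigraph $G=(N,A)$ and a set $K$ of origin–destination (OD) pairs. Pair $k$ has demand $d_k>0$ and a nonempty set $\mathcal P_k$ of simple paths; we put $\mathcal P:=\bigcup_k\mathcal P_k$. Arc $a$ has a normal length $\tau_a\ge0$ and a latency function $\ell_a\in\mathcal L$. Throughout, $\mathcal L$ is a set of continuous and nondecreasing functions from $\mathbb R_{\ge0}$ to $\mathbb R_{\ge0}$.

A *flow* is a vector $x\in\mathbb R_{\ge0}^{\mathcal P}$ with $\sum_{P\in\mathcal P_k}x_P=d_k$ for all $k$. It *uses* $P$ if $x_P>0$. Its arc loads, path latencies, and cost are
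$$x_a:=\sum_{P\ni a}x_P,\qquad \ell_P(x):=\sum_{a\in P}\ell_a(x_a),\qquad C(x):=\sum_{a\in A}x_a\ell_a(x_a).$$
A *system optimum* $f^{\mathrm{SO}}$ minimizes $C$ over all flows. A *user equilibrium* $f^{\mathrm{UE}}$ is a flow that uses only paths of minimum latency for their OD pair. Equilibria exist [1], and we fix any one of them.

Let $\tau_P:=\sum_{a\in P}\tau_a$ and $T_k:=\min_{P\in\mathcal P_k}\tau_P$. For $\varphi\ge1$, the *feasible* paths of pair $k$ form the set $\mathcal P_k^\varphi:=\{P\in\mathcal P_k:\tau_P\le\varphi T_k\}$. A *constrained system optimum* $f^\varphi$ minimizes $C$ over the flows that use only feasible paths. The *unfairness* of a flow is the largest ratio between the latencies of two used paths of the same OD pair. We read $0/0$ as $1$.

Given a rule for choosing normal lengths, the *price of anarchy* $\alpha^\varphi(\mathcal L)$ is the supremum of $C(f^{\mathrm{UE}})/C(f^\varphi)$ over all instances and their equilibria.

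### 2.1. The Two Constants

When the load of an arc drops from $v$ to $u$, the users who stay save $u(\ell(v)-\ell(u))$ units of time in total. We compare this saving with the time formerly spent on the arc by all users, and with the time spent there by those who left. Let $\beta(\mathcal L)\ge0$ and $\gamma(\mathcal L)\ge1$ be the smallest values such that, for all $\ell\in\mathcal L$ and $0\le u\le v$,
$$u\bigl(\ell(v)-\ell(u)\bigr)\le\beta(\mathcal L)\,v\,\ell(v),\tag{2.1}$$
$$u\bigl(\ell(v)-\ell(u)\bigr)\le(\gamma(\mathcal L)-1)\,(v-u)\,\ell(v).\tag{2.2}$$
Set $\alpha(\mathcal L):=(1-\beta(\mathcal L))^{-1}$. Both $\alpha(\mathcal L)$ and $\gamma(\mathcal L)$ may be infinite, in which case the corresponding upper bounds assert nothing.

The definitions of $\beta$ and $\alpha$ are those of [6, 13]. In [13], $\gamma$ is defined through derivatives. The next lemma shows that it is the same number.

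**Lemma 2.1.** *If all functions in $\mathcal L$ are differentiable, then $\gamma(\mathcal L)$ is the smallest $g\ge1$ such that $\ell(w)+w\ell'(w)\le g\,\ell(w)$ for all $\ell\in\mathcal L$ and $w\ge0$.*

**Proof.** Let $g$ have this property, and let $u<v$. By the mean value theorem and monotonicity, for some $w\in(u,v)$,
$$u\,\frac{\ell(v)-\ell(u)}{v-u}=u\ell'(w)\le w\ell'(w)\le(g-1)\ell(w)\le(g-1)\ell(v).$$
Hence $\gamma(\mathcal L)\le g$. Conversely, dividing (2.2) by $v-u$ and letting $u\uparrow v$ shows that $\gamma(\mathcal L)$ has the property. ∎

For polynomials of degree at most $p$ with nonnegative coefficients, even this lemma is unnecessary: the inequality $u(v^j-u^j)\le j(v-u)v^j$ gives $\gamma(\mathcal L)\le p+1$.

### 2.2. Comparing Two Flows

To pass from a flow $x$ to a flow $y$, first reroute the users with the latencies frozen, and then update the latencies.

**Lemma 2.2.** *Any two flows $x$ and $y$ satisfy*
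$$C(x)-C(y)=\sum_{P\in\mathcal P}(x_P-y_P)\,\ell_P(x)+\sum_{a\in A}y_a\bigl(\ell_a(x_a)-\ell_a(y_a)\bigr).\tag{2.3}$$

**Proof.** The first sum equals $\sum_a(x_a-y_a)\ell_a(x_a)$, and the terms $y_a\ell_a(x_a)$ cancel. ∎

In the second sum, only arcs with $x_a>y_a$ can contribute a positive amount. For these arcs, (2.1) and (2.2) apply with $u=y_a$ and $v=x_a$.

If $x$ is a user equilibrium, the first sum is at most zero. Indeed, $x$ and $y$ route the same demands, and $x$ puts all of them on paths that minimize $\ell_P(x)$.

## 3. EFFICIENCY

### 3.1. User Equilibrium Travel Times as Normal Lengths

In this section, $\tau_a=\ell_a(f_a^{\mathrm{UE}})$ for all $a\in A$.

**Theorem 3.1** ([6, 12, 13])**.** *For all $\varphi\ge1$,*
$$C(f^{\mathrm{SO}})\le C(f^\varphi)\le C(f^{\mathrm{UE}})\le\alpha(\mathcal L)\,C(f^{\mathrm{SO}}).$$

**Proof.** The first inequality holds by definition. The second holds because the equilibrium uses only paths of minimum normal length, which are feasible. For the third, take $x=f^{\mathrm{UE}}$ and $y=f^{\mathrm{SO}}$ in (2.3). The first sum is at most zero, and the second is at most $\beta(\mathcal L)C(x)$ by (2.1). Thus $(1-\beta(\mathcal L))C(x)\le C(y)$. ∎

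The usual two-arc network shows that the constant cannot be improved.

**Lemma 3.2** ([13])**.** *If $\mathcal L$ contains the nonnegative constants, then $\alpha^\varphi(\mathcal L)=\alpha(\mathcal L)$ for all $\varphi\ge1$.*

**Proof.** Theorem 3.1 gives $\alpha^\varphi(\mathcal L)\le\alpha(\mathcal L)$. For the converse, take $\ell\in\mathcal L$ and $0\le u\le v$ with $v\ell(v)>0$. Route $v$ units over two parallel arcs, one with latency function $\ell$ and one with constant latency $\ell(v)$. Using only the first arc is an equilibrium of cost $v\ell(v)$, and both arcs have normal length $\ell(v)$. Hence we may move $v-u$ units to the second arc, which lowers the cost by $u(\ell(v)-\ell(u))$. By the definition of $\beta(\mathcal L)$, the fraction of the cost saved can be made arbitrarily close to $\beta(\mathcal L)$. ∎

### 3.2. Free-Flow Travel Times as Normal Lengths

We now let $\mathcal L_{\mathrm{aff}}$ be the set of affine functions with nonnegative coefficients, write $\ell_a(v)=q_av+r_a$, and take $\tau_a=r_a$. Put
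$$\delta:=\varphi-1,\qquad \sigma:=\sqrt{\delta(\delta+1)}-\delta .$$
Then $0\le\sigma<1/2$ and $\sigma^2=\delta(1-2\sigma)$.

Theorem 3.6 and Lemma 3.7 of [13] place $\alpha^\varphi(\mathcal L_{\mathrm{aff}})$ between $1+(3+2/\delta)^{-1}$ and $(1-\delta)^{-1}$ for $0<\delta<1$. Completing a square in (2.3) gives the exact value. This value was obtained by Bilò and Vinci [3] for games in which every path, including those used at equilibrium, obeys the length restriction. Benita et al. [2] extended their result by means of a linear program whose constraints include the two inequalities that we combine in (3.1). We claim only the direct proof.

**Theorem 3.3.** *With free-flow normal lengths, $\alpha^\varphi(\mathcal L_{\mathrm{aff}})=(1-\sigma^2)^{-1}$ for all $\varphi\ge1$.*

**Proof.** Let $x=f^{\mathrm{UE}}$ and $y=f^\varphi$. The equilibrium property gives $\sum_a(x_a-y_a)\ell_a(x_a)\le0$. Because $y$ uses only feasible paths, $\sum_ar_ay_a\le\varphi\sum_kT_kd_k\le\varphi\sum_ar_ax_a$. Together,
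$$\sum_aq_ax_a(x_a-y_a)\le\sum_ar_a(y_a-x_a)\le\delta\sum_ar_ax_a.\tag{3.1}$$
Using (2.3), then $(x_a-y_a-\sigma x_a)^2\ge0$, and then (3.1), we obtain
$$\begin{aligned}
C(x)-C(y)&\le\sum_aq_ay_a(x_a-y_a)\\
&\le(1-2\sigma)\sum_aq_ax_a(x_a-y_a)+\sigma^2\sum_aq_ax_a^2\\
&\le\sigma^2\sum_ar_ax_a+\sigma^2\sum_aq_ax_a^2=\sigma^2C(x).
\end{aligned}$$
This is the upper bound. For $\delta=0$, a single arc attains it.

For $\delta>0$, choose integers $0<m<n$ and set $T:=(n-m)/\delta$. Take a directed cycle on the residues modulo $n+1$ in which every arc has latency function $v\mapsto v/n$. For each residue $i$, add new nodes $s_i$ and $t_i$ with unit demand between them. Also add arcs $(s_i,i)$, $(i+n,t_i)$, and $(i+m,t_i)$ with constant latencies $T$, $0$, and $n-m$, respectively. Each OD pair has two paths, containing $n$ and $m$ arcs of the cycle. Their normal lengths are $T$ and $\varphi T$, so both are feasible.

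If all users take their first path, every arc of the cycle has load $n$, and both paths have latency $T+n$. This flow is therefore an equilibrium. If all users take their second path, each travels for $T+m^2/n+n-m$. With $\rho:=1-m/n$, the fraction of the cost saved is
$$\frac{m-m^2/n}{T+n}=\frac{\delta\rho(1-\rho)}{\rho+\delta}.$$
As the rational number $\rho$ approaches $\sigma$, this tends to $\sigma^2$, because $\delta(1-\sigma)=\sigma(\sigma+\delta)$. ∎

Since $\sigma^2\le\delta$, the theorem contains the upper bound of [13]. The instance with $m=1$ and $n=2$ gives the lower bound of [13].

## 4. FAIRNESS

In this section, normal lengths are arbitrary. We return to (2.3) and use (2.2) in place of (2.1).

**Theorem 4.1.** *Let $f^\varphi$ be a constrained system optimum of an instance with continuous and nondecreasing latency functions from $\mathcal L$. If $Q,R\in\mathcal P_k^\varphi$ and $f^\varphi_Q>0$, then*
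$$\ell_Q(f^\varphi)\le\gamma(\mathcal L)\,\ell_R(f^\varphi).$$
*In particular, the unfairness of $f^\varphi$ is at most $\gamma(\mathcal L)$.*

**Proof.** Let $y=f^\varphi$, and obtain $x$ from $y$ by moving $\varepsilon\in(0,y_Q]$ units from $Q$ to $R$. Only arcs of $R$ gain load, and each gains at most $\varepsilon$. Hence the optimality of $y$, (2.3), and (2.2) give
$$0\le C(x)-C(y)\le\varepsilon\bigl(\ell_R(x)-\ell_Q(x)\bigr)+(\gamma(\mathcal L)-1)\,\varepsilon\,\ell_R(x).$$
That is, $\ell_Q(x)\le\gamma(\mathcal L)\,\ell_R(x)$. Now let $\varepsilon\to0$. ∎

By Lemma 2.1, this contains Theorem 4.1 of [13]. It also covers functions with corners, such as $\ell(v)=\max\{1,v\}$, which satisfies (2.2) with $\gamma=2$.

The standard example (cf. [7, 13]) shows that the bound $p+1$ for polynomials of degree $p\ge1$ is attained for every $\varphi$. Route one unit over two parallel arcs with latencies $v^p$ and $1$. With user equilibrium normal lengths, both arcs are feasible. The cost $u^{p+1}+1-u$ of sending $u$ units over the first arc is minimized when $u^p=1/(p+1)$. Both arcs are then used, and their latencies differ by a factor of $p+1$.

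## 5. SUMMARY AND CONCLUSION

The efficiency and the fairness of constrained system optima are two consequences of identity (2.3). Efficiency bounds its second sum by the travel time of all users, and fairness bounds it by the travel time of the users who change paths. Beyond arithmetic, the proof of fairness uses only the monotonicity and continuity of the latency functions. Derivatives are needed solely to match our constant with the earlier definition.

We have assumed that the latency of an arc depends only on its own load. Identity (2.3) remains valid for nonseparable latencies, such as those considered by Dafermos [9], but (2.1) and (2.2) would have to be replaced by bounds on the second sum as a whole. We have not pursued this extension.
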